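\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dH}{d_{\mathrm{Ham}}}
\newcommand{\EB}{E_{\mathrm{B}}}
\newcommand{\EP}{E_{\mathrm{P}}}
\newcommand{\perr}{p_{\mathrm{error}}}

\begin{document}
\title{A Short Proof of the Error Exponent Bound\\ for Optimal Short-Read Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chachamovitz and Weinberger proved a lower bound on the error exponent of optimal clustering of noisy short reads, a task that arises in DNA storage. We give a short and elementary proof of their theorem. It first recovers the source sequences exactly from the unlabeled reads, and then assigns each read to its most likely source. The same argument yields a better exponent, and a matching converse shows that this exponent is exact.
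\end{abstract}

\section{Introduction}

We study the clustering of $n$ noisy reads, each obtained by passing one of $m$ unknown random sequences of length $\ell$ through a memoryless channel. A clustering is correct if two reads share a cluster exactly when they share a source. The number of sources is fixed, and the reads are short, with $\ell=\beta\log n$. The problem models the first step of many decoders for DNA storage \cite{Rashtchian,SH}.

This formulation is due to Chachamovitz and Weinberger \cite{CW}. Their main theorem \cite[Thm.~3]{CW} is a single-letter lower bound on the exponent of the optimal error probability. They also give an upper bound under additional conditions \cite[Thm.~4]{CW}, and leave open the gap between the two. Their proof of the lower bound, the only one we know of, takes a union bound over the competing \emph{partitions} of the reads. There are exponentially many in $n$, so they must be counted with care. Moreover, the likelihood of a partition is itself a sum over the unknown sources, which has to be expanded and split over Hamming balls.

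We take the union bound over the competing \emph{source sequences} instead. There are only $|\cX|^{m\ell}$ candidates, a polynomial in $n$. A product of $2m-1$ centered indicators shows that any two well-separated candidates induce read distributions at a distance that does not shrink with $\ell$. Hence the sources can be found exactly, with failure probability $e^{-\Omega(n)}$. What remains is to decode a known code with $m$ codewords, $n$ times.

The ingredients have precedents. Estimating a mixture and then classifying its samples is a standard strategy. See \cite{LuZhou,Dreveton}, which bound the fraction of misclassified samples, the latter in terms of Chernoff information. Learning a few strings from noisy samples is known as population recovery \cite{WY}. Closest to our first stage is the work of Gatmiry and Motahari \cite{GM}, who analyze the maximum likelihood (ML) estimate of the sources for the binary symmetric channel (BSC), through a union bound and the Chernoff information between mixtures. The idea of cancelling the components of a product mixture one coordinate at a time appears in the identifiability proof of Tahmasebi, Motahari and Maddah-Ali \cite{TMM}. Their theorems require coordinates at which all $m$ components differ, which cannot occur here if $m>|\cX|$. Our Lemma~\ref{lem:sep} is a quantitative form of the idea that needs only pairwise Hamming separation. Finally, \cite{CW} already compares clustering with assignment to known sources, but does so only for the converse.

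Our main contribution is a proof of \cite[Thm.~3]{CW}, stated below as Theorem~\ref{thm:main}, by way of a finite-length bound (Proposition~\ref{prop:finite}). The whole proof consists of Section~\ref{sec:proof} and Appendix~\ref{app:main}, and it uses only the Bhattacharyya bound and the method of types. As a further result, we determine the exponent exactly (Theorem~\ref{thm:exact}). This closes the gap, and shows that the upper bound of \cite{CW} is tight whenever it applies.

Section~\ref{sec:model} sets up the model and the clustering rule. Section~\ref{sec:results} states the results, Section~\ref{sec:proof} proves the finite-length bound, and Section~\ref{sec:conclusion} concludes. The appendices derive the exponents, and also recover the finite-length bound of \cite{CW}.

\section{Problem Formulation}\label{sec:model}

\subsection{Notation Conventions}

We mostly keep the notation of \cite{CW}. Logarithms are natural, $[m]:=\{1,\ldots,m\}$, $a\wedge b:=\min\{a,b\}$ and $[a]_+:=\max\{a,0\}$. The $t$th letter of a sequence $x$ is $x(t)$, and $\dH$ is the Hamming distance. For probability mass functions (PMFs) $P,\tilde P$ on a finite set, the Bhattacharyya coefficient is $B(P,\tilde P):=\sum_y(P(y)\tilde P(y))^{1/2}$. It is multiplicative over product distributions, and satisfies
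\begin{equation}\label{eq:bhat}
P\{y:\tilde P(y)\ge P(y)\}\le B(P,\tilde P)\le e^{-\|P-\tilde P\|_1^2/8}.
\end{equation}
The first inequality holds because $P\le(P\tilde P)^{1/2}$ on the set in question. The second holds because Cauchy--Schwarz gives $\|P-\tilde P\|_1^2\le(2-2B)(2+2B)$, so that $B^2\le1-\|P-\tilde P\|_1^2/4$.

\subsection{System Model}

Fix $m\ge2$, $\beta>0$, finite alphabets $\cX,\cY$ with $|\cX|\ge2$, a PMF $P_X$ of full support on $\cX$, and a channel $W$ from $\cX$ to $\cY$. Write $W_a:=W(\cdot\mid a)$ for a letter $a$, and $W_x:=W_{x(1)}\otimes\cdots\otimes W_{x(\ell)}$ for $x\in\cX^\ell$. The sources $X_1^m=(X_1,\ldots,X_m)$ are i.i.d.\ with law $P_X^{\otimes\ell}$. Independently of them, the indices $S_1^n$ are i.i.d.\ and uniform on $[m]$. Given all of these, the reads $Y_1^n$ are independent, with $Y_j\sim W_{X_{S_j}}$.

A clusterer $\mathsf C$ maps $Y_1^n$ to a vector in $[m]^n$. It errs unless its output is $(\pi(S_1),\ldots,\pi(S_n))$ for some permutation $\pi$ of $[m]$. Let $\perr^*$ be the least error probability of any clusterer, and let
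\begin{equation}\label{eq:phi}
\phi(\beta,P_X,W):=\liminf_{\ell\to\infty}-\frac1\ell\log\perr^*,\qquad \ell=\beta\log n.
\end{equation}
We only use $(\log n)/\ell\to1/\beta$, so rounding is immaterial. Theorem~\ref{thm:exact} shows that the lower limit is a limit.

For letters or sequences, put $B(x,\tilde x):=B(W_x,W_{\tilde x})$. Let $d_B(a,\tilde a):=-\log B(a,\tilde a)$, and let $d_{B,\min}$ and $d_{B,\max}$ be its least and greatest values over $a\ne\tilde a$. As in \cite{CW}, we assume that $d_{B,\min}>0$, since letters with the same output law can be merged. For a PMF $Q$ on $\cX^2$, put
\[
D_B(Q):=\E_Q[d_B],\qquad \KL(Q):=\KL(Q\,\|\,P_X\otimes P_X).
\]
If $(x_1,x_2)$ has joint type $Q$, then $B(x_1,x_2)=e^{-\ell D_B(Q)}$. By \cite[Ch.~2]{CK}, there are at most $(\ell+1)^{|\cX|^2}$ joint types, and each of them satisfies
\begin{equation}\label{eq:types}
(\ell+1)^{-|\cX|^2}e^{-\ell\KL(Q)}\le\P[(X_1,X_2)\text{ has joint type }Q]\le e^{-\ell\KL(Q)}.
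\end{equation}

\subsection{A Two-Stage Clustering Rule}

Call $x_1^m$ \emph{separated} if $\dH(x_i,x_k)\ge4m$ for all $i\ne k$, and let $\cS$ be the set of separated tuples. Given $X_1^m=x_1^m$, the reads are i.i.d.\ with law
\[
M_{x_1^m}:=\frac1m\sum_{i=1}^mW_{x_i}.
\]
The rule $\mathsf C^\sharp$ estimates the sources and then labels the reads, both by ML:
\begin{equation}\label{eq:rule}
\hat X_1^m:=\argmax_{x_1^m\in\cS}\prod_{j=1}^nM_{x_1^m}(Y_j),\qquad
\hat S_j:=\argmax_{i\in[m]}W_{\hat X_i}(Y_j).
\end{equation}
Ties are broken arbitrarily, and the output is arbitrary if $\cS$ is empty. Any bound on the error probability of $\mathsf C^\sharp$ also bounds $\perr^*$.

\section{Bounds on the Clustering Error Probability}\label{sec:results}

\subsection{Fixed Length Upper Bound}

Define $\overline B(x_1^m):=\max_{i\ne k}B(x_i,x_k)$ and
\[
\gamma:=1-e^{-d_{B,\min}}\in(0,1],\qquad c:=\frac{\gamma^{4m}}{8m^2},\qquad \epsilon_n:=|\cX|^{m\ell}e^{-cn}.
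\]

\begin{prop}\label{prop:finite}
For all $n$ and $\ell$, and every $x_1^m\in\cS$,
\begin{equation}\label{eq:finite}
\P[\mathsf C^\sharp\text{ errs}\mid X_1^m=x_1^m]\le mn\,\overline B(x_1^m)+\epsilon_n.
\end{equation}
\end{prop}

The proof is given in Section~\ref{sec:proof}.

\paragraph*{Discussion}
The first term is the usual bound for $n$ uses of a known code. The second is the cost of not knowing the code. It decays faster than any exponential in $\ell$, so it never affects the exponent. Proposition~\ref{prop:finite} takes the place of \cite[Prop.~2]{CW}, and also implies it (Appendix~\ref{app:finite}).

\subsection{Error Exponent Lower Bound}

The bound of \cite{CW} is expressed through the functions
\begin{align*}
\EB(\tau)&:=\min\{\KL(Q):D_B(Q)\le\tau\},\\
\EP(\rho)&:=\min\Big\{\KL(Q\,\|\,P_X^{\otimes m}):\E_Q\Big[(m-1)\log P_X(A_1)-\sum_{i=2}^m\log P_X(A_i)\Big]\ge\rho\Big\}.
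\end{align*}
In the second line, $Q$ is the law of $(A_1,\ldots,A_m)\in\cX^m$, and an empty minimum is $+\infty$.\footnote{The minus sign follows Eq.~(45) and Lemma~12 of \cite{CW}, whose Eq.~(48) prints a plus sign. Our proof is valid with either sign.}

\begin{thm}[{\cite[Thm.~3]{CW}}]\label{thm:main}
If $d_{B,\max}<\infty$, then
\begin{equation}\label{eq:main}
\phi(\beta,P_X,W)\ge\phi_L:=\sup_{\tau\ge0,\,\rho\ge0}\ \EB(\tau)\wedge\EP(\rho)\wedge\Big(\tau-\rho-\frac1\beta\Big).
\end{equation}
If in addition $P_X$ is uniform and $\EB(1/\beta)>0$, then $\phi_L=\tau^*-1/\beta$, where $\tau^*$ is the unique solution of $\tau-1/\beta=\EB(\tau)$.
\end{thm}

The proof is given in Appendix~\ref{app:main}.

\paragraph*{Discussion}
We prove the stronger inequality $\phi\ge\EB(\tau)\wedge(\tau-1/\beta)$ for every $P_X$. Thus the penalty that \eqref{eq:main} places on nonuniform sources, through $\rho$ and $\EP$, is unnecessary.

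\subsection{The Exact Error Exponent}

Averaging \eqref{eq:finite} over all joint types, instead of cutting at a threshold $\tau$, gives the true exponent. Let
\[
E_0:=-\log\sum_{a,\tilde a\in\cX}P_X(a)P_X(\tilde a)B(a,\tilde a).
\]

\begin{thm}\label{thm:exact}
Whether or not $d_{B,\max}$ is finite, the limit in \eqref{eq:phi} exists and equals
\begin{equation}\label{eq:exact}
\phi^*:=\min_Q\Big\{\KL(Q)+\Big[D_B(Q)-\frac1\beta\Big]_+\Big\}.
\end{equation}
In particular, if $\EB(1/\beta)>E_0$, then $\phi(\beta,P_X,W)=E_0-1/\beta$.
\end{thm}

The proof is given in Appendix~\ref{app:exact}.

\paragraph*{Discussion}
In \cite[Thm.~4]{CW}, the inequality $\phi\le E_0-1/\beta$ is proved under the condition $\EB(1/\beta)>E_0$ and a second condition on the R\'enyi entropy of $P_X$. Theorem~\ref{thm:exact} removes the second condition and gives equality. It also shows that the exponent is positive if and only if $\beta D_B(P_X\otimes P_X)>1$.

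\subsection{Illustrative Example}

Take a uniform binary source and a BSC with crossover probability $p\in(0,1/2)$. Let $b:=2\sqrt{p(1-p)}$ and $q_0:=1/(\beta\log(1/b))$, and let $h_{\mathrm{bin}}$ be the binary entropy. Minimizing \eqref{eq:exact} over the off-diagonal mass of $Q$ gives
\[
\phi=\begin{cases}
0, & q_0\ge\frac12,\\[2pt]
\log2-h_{\mathrm{bin}}(q_0), & \frac b{1+b}\le q_0\le\frac12,\\[2pt]
\log\frac2{1+b}-\frac1\beta, & q_0\le\frac b{1+b}.
\end{cases}
\]
For $p=0.1$ and $\beta=10$, this is $\phi\approx0.123$, whereas $\phi_L\approx0.065$.

\section{Proof of Proposition~\ref{prop:finite}}\label{sec:proof}

We first show that separated tuples are distinguishable through their mixtures, uniformly in $\ell$.

\begin{lem}\label{lem:sep}
If $x_1^m,\tilde x_1^m\in\cS$ are not permutations of each other, then $\|M_{x_1^m}-M_{\tilde x_1^m}\|_1\ge\gamma^{2m}/m$.
\end{lem}

\begin{IEEEproof}
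Each tuple consists of $m$ distinct sequences, so we may assume that $x_1$ does not occur in $\tilde x_1^m$. List the other sequences $x_2,\ldots,x_m,\tilde x_1,\ldots,\tilde x_m$ as $z_1,\ldots,z_{2m-1}$, in order of increasing Hamming distance from $x_1$. None of them equals $x_1$. At most one is at distance less than $2m$ from $x_1$, because no $x_i$ with $i\ge2$ is that close, and two such $\tilde x_i$ would be at distance less than $4m$ from each other. Hence $\dH(x_1,z_k)\ge k$ for every $k$, and we can successively choose \emph{distinct} coordinates $t_1,\ldots,t_{2m-1}$ with $z_k(t_k)\ne x_1(t_k)$.

For letters $a\ne\tilde a$, the set $\mathcal A=\{b:W_a(b)>W_{\tilde a}(b)\}$ satisfies
\[
W_a(\mathcal A)-W_{\tilde a}(\mathcal A)=1-\sum_bW_a(b)\wedge W_{\tilde a}(b)\ge1-B(a,\tilde a)\ge\gamma.
\]
Let $\mathcal A_k$ be this set for $(a,\tilde a)=(x_1(t_k),z_k(t_k))$, and define
\[
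f(y):=\prod_{k=1}^{2m-1}\Big(\I\{y(t_k)\in\mathcal A_k\}-W_{z_k(t_k)}(\mathcal A_k)\Big)\in[-1,1].
\]
The factors involve distinct coordinates, so they are independent under every $W_x$. Under $W_{z_k}$, the $k$th factor has mean zero, and therefore so does $f$. Under $W_{x_1}$, every factor has mean at least $\gamma$. Consequently,
\[
\|M_{x_1^m}-M_{\tilde x_1^m}\|_1\ge\sum_yf(y)\big(M_{x_1^m}(y)-M_{\tilde x_1^m}(y)\big)=\frac1m\sum_yf(y)W_{x_1}(y)\ge\frac{\gamma^{2m}}m.
\]
\end{IEEEproof}

Now condition on $X_1^m=x_1^m\in\cS$, and consider the events
\begin{align*}
\mathcal E_1&:=\{\hat X_1^m\text{ is not a permutation of }x_1^m\},\\
\mathcal E_2&:=\{W_{x_i}(Y_j)\ge W_{x_{S_j}}(Y_j)\text{ for some }j\in[n]\text{ and some }i\ne S_j\}.
\end{align*}
If neither occurs, then $\hat X_{\pi(i)}=x_i$ for some permutation $\pi$ and all $i$, and $\hat S_j=\pi(S_j)$ for all $j$. The clustering is then correct.

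On $\mathcal E_1$, some $\tilde x_1^m\in\cS$ that is not a permutation of $x_1^m$ gives the reads at least as large a likelihood as $x_1^m$ does. By \eqref{eq:bhat} and Lemma~\ref{lem:sep}, for each such $\tilde x_1^m$ this has probability at most
\[
B\big(M_{x_1^m}^{\otimes n},M_{\tilde x_1^m}^{\otimes n}\big)=B\big(M_{x_1^m},M_{\tilde x_1^m}\big)^n\le e^{-cn}.
\]
There are at most $|\cX|^{m\ell}$ candidates, so $\mathcal E_1$ has probability at most $\epsilon_n$.

The event $\mathcal E_2$ involves only the true sources. Given $S_1^n$, it is a union of $n(m-1)$ events, each of probability at most $\overline B(x_1^m)$ by \eqref{eq:bhat}. Adding the two bounds proves \eqref{eq:finite}.\hfill\IEEEQED

\section{Conclusion and Future Research}\label{sec:conclusion}

With a fixed number of sources and $\ell=\beta\log n$, the reads are so numerous that they reveal the sources at no cost in the exponent. This gives a short proof of the lower bound of \cite{CW}, and leads to the exact exponent. We have treated only fixed $m$. The constant $c$ is exponentially small in $m$, so a rapidly growing number of sources would call for a sharper form of Lemma~\ref{lem:sep}. The lemma also relies on aligned, independent coordinates, and an analogue for insertions and deletions would be of interest.

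\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\tau>0$ and, following \cite{CW}, let $\mathcal D_\tau:=\{x_1^m:\overline B(x_1^m)\le e^{-\tau\ell}\}$. Since $B(x,\tilde x)\ge e^{-d_{B,\max}\dH(x,\tilde x)}$, we have $\mathcal D_\tau\subseteq\cS$ as soon as $\tau\ell\ge4m\,d_{B,\max}$. We bound $\P[X_1^m\notin\mathcal D_\tau]$ by \eqref{eq:types} and a union bound over pairs and types, and apply Proposition~\ref{prop:finite} on $\mathcal D_\tau$. This gives
\[
\perr^*\le m^2(\ell+1)^{|\cX|^2}e^{-\ell\EB(\tau)}+mne^{-\tau\ell}+\epsilon_n.
\]
Hence $\phi\ge\EB(\tau)\wedge(\tau-1/\beta)$, which also holds trivially for $\tau=0$. The right-hand side is at least $\EB(\tau)\wedge\EP(\rho)\wedge(\tau-\rho-1/\beta)$ for every $\rho\ge0$, and \eqref{eq:main} follows.

If $P_X$ is uniform, then $\EP(\rho)=\infty$ for all $\rho>0$, and letting $\rho\downarrow0$ gives $\phi_L=\sup_\tau\EB(\tau)\wedge(\tau-1/\beta)$. The function $\EB$ is nonincreasing. It is also finite and convex, hence continuous on $(0,\infty)$. If $\EB(1/\beta)>0$, it therefore meets the increasing line $\tau-1/\beta$ at exactly one point $\tau^*$, where the supremum is attained.\hfill\IEEEQED

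\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The objective in \eqref{eq:exact} is finite exactly when $Q$ is supported on the pairs with $d_B<\infty$. On that simplex it is continuous and convex, so the minimum is attained.

\paragraph*{Achievability}
Averaging Proposition~\ref{prop:finite} over the sources gives
\begin{equation}\label{eq:avg}
\perr^*\le\P[X_1^m\notin\cS]+\E\big[1\wedge mn\overline B(X_1^m)\big]+\epsilon_n.
\end{equation}
The middle term is at most $m^3\,\E[1\wedge nB(X_1,X_2)]$. On joint type $Q$ we have $1\wedge nB(X_1,X_2)=e^{-\ell[D_B(Q)-(\log n)/\ell]_+}$, so by \eqref{eq:types} this term is at most $e^{-\ell\phi^*+o(\ell)}$.

For the first term, let $H_2:=-\log\sum_aP_X(a)^2$. Two sequences at distance less than $4m$ agree on some set of $\ell-4m$ coordinates, so $\P[X_1^m\notin\cS]\le m^2\ell^{4m}e^{-(\ell-4m)H_2}$. The diagonal PMF $Q(a,a)=P_X(a)^2e^{H_2}$ has $D_B(Q)=0$ and $\KL(Q)=H_2$, whence $H_2\ge\phi^*$. Thus $\perr^*\le e^{-\ell\phi^*+o(\ell)}$.

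\paragraph*{Converse}
We remove the ambiguity of the labels by fixing a few of them, a standard device in clustering lower bounds (compare \cite[Sec.~2]{Dreveton}). Let $n\ge2m$, and condition on the event that $S_j=j$ for all $j\in[m]$. This event has probability $m^{-m}$ and is independent of the sources. Given any clusterer, guess $S_j$ for $j>m$ to be the least $i\in[m]$ such that reads $i$ and $j$ are clustered together, or $1$ if there is none. If the clustering is correct, then so are all the guesses.

Condition further on $X_1^m=x_1^m$ and on $Y_1^m$, and put $\theta(x_1,x_2):=\sum_yW_{x_1}(y)\wedge W_{x_2}(y)$. Whatever the guesses $\hat s_j=\hat s_j(y_1^n)$ are, they are all correct with probability
\[
\sum_{y_{m+1}^n}\prod_{j>m}\frac1mW_{x_{\hat s_j}}(y_j)\le\Big(\frac1m\sum_y\max_iW_{x_i}(y)\Big)^{n-m}\le\Big(1-\frac{\theta(x_1,x_2)}m\Big)^{n-m},
\]
where we used $\max_iW_{x_i}\le\sum_iW_{x_i}-(W_{x_1}\wedge W_{x_2})$. The last expression is at most $e^{-n\theta(x_1,x_2)/(2m)}$. Since $1-e^{-v}\ge(1\wedge v)/2$ for $v\ge0$, we obtain
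\begin{equation}\label{eq:conv}
\perr^*\ge\frac1{4m^{m+1}}\,\E\big[1\wedge n\theta(X_1,X_2)\big].
\end{equation}

The objective in \eqref{eq:exact} is convex and invariant under transposing $Q$, so it has a symmetric minimizer $Q$. Round every entry of $Q$ down to a multiple of $1/\ell$, and add the missing mass to one diagonal entry. The result is a symmetric joint type $Q_\ell$, and the objective at $Q_\ell$ tends to $\phi^*$.

For $(x_1,x_2)$ of type $Q_\ell$, we bound $\theta$ by the tilting argument of \cite{SGB}. Draw $Y$ from the product distribution $(W_{x_1}W_{x_2})^{1/2}/B(x_1,x_2)$, and let $L:=\log(W_{x_1}(Y)/W_{x_2}(Y))$. Then $L$ is a sum of $\ell$ independent terms, each bounded in absolute value by a constant $K$ that depends only on $W$. Coordinates carrying the letter pairs $(a,\tilde a)$ and $(\tilde a,a)$ contribute opposite means. As $Q_\ell$ is symmetric, $\E[L]=0$, and so $\E|L|\le K\sqrt\ell$. By Jensen's inequality,
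\[
\theta(x_1,x_2)=B(x_1,x_2)\,\E\big[e^{-|L|/2}\big]\ge e^{-\ell D_B(Q_\ell)-K\sqrt\ell/2}.
\]
Keeping only the type $Q_\ell$ in \eqref{eq:conv} and using \eqref{eq:types}, we get $\perr^*\ge e^{-\ell\phi^*-o(\ell)}$.

\paragraph*{The case $\EB(1/\beta)>E_0$}
Let $Q^*(a,\tilde a):=P_X(a)P_X(\tilde a)B(a,\tilde a)e^{E_0}$. Every $Q$ satisfies
\[
\KL(Q)+D_B(Q)=\KL(Q\,\|\,Q^*)+E_0.
\]
Hence $\phi^*\ge E_0-1/\beta$, with equality if $D_B(Q^*)\ge1/\beta$. If instead $D_B(Q^*)<1/\beta$, then $\EB(1/\beta)\le\KL(Q^*)\le E_0$, contrary to the assumption.\hfill\IEEEQED

\section{Recovering the Finite-Length Bound of \cite{CW}}\label{app:finite}

This appendix is not needed for the theorems above. Assume that $d_{B,\max}<\infty$, fix $\delta>0$, and put $c_1:=2\delta d_{B,\max}$ and
\[
g:=\big(1+e^{c_1\ell}\,\overline B(X_1^m)\big)^n-1,\qquad
w_i:=\bigg(\frac{P_X^{\otimes\ell}(X_i)^m}{\prod_{k=1}^mP_X^{\otimes\ell}(X_k)}\bigg)^{1/2}.
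\]
We show that for all large $n$ and every set $\mathcal F$ of tuples,
\begin{equation}\label{eq:cw}
\perr^*\le\E\big[w_1g\,\I\{X_1^m\in\mathcal F\}\big]+\P[X_1^m\notin\mathcal F]+\epsilon_n.
\end{equation}
The bound of \cite[Prop.~2]{CW}, asserted for small enough $\delta,\eta>0$ and large $n$, follows from \eqref{eq:cw}. Indeed, it multiplies the expectation by a factor of at least one, and replaces $\epsilon_n$ by $me^{-c_3\eta^2n}$ plus two nonnegative terms, where $c_3>0$ is a constant. Once $c_3\eta^2\le c/2$, we have $\epsilon_n\le e^{-c_3\eta^2n}$ for large $n$.

Let $u:=mn\overline B(X_1^m)$. Outside $\cS$ we have $\overline B\ge e^{-4md_{B,\max}}$, and so $u\ge1$ for large $n$. Proposition~\ref{prop:finite} thus gives $\perr^*\le\E[1\wedge u]+\epsilon_n$, and it suffices to prove that $\E[1\wedge u]\le\E[1\wedge w_1g]$. We split according to the event $\mathcal U:=\{u<e^{-c_1\ell/2}\}$.

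Outside $\mathcal U$, the $r$th term of the binomial expansion gives $g\ge(e^{c_1\ell/2}/(mr))^r$ for $1\le r\le n$. Also, $w_1\ge(\min_aP_X(a))^{m\ell/2}$. Taking $r$ to be a large enough constant shows that $1\wedge w_1g=1\ge1\wedge u$ for large $n$.

On $\mathcal U\cap\{w_1\ge1\}$ we have $w_1g\ge e^{c_1\ell}u/m$, and hence $1\wedge w_1g\ge mu$ for large $n$. Since $\prod_iw_i=1$, at least one $w_i$ is at least one. As $u$ is invariant under permutations of the sources,
\[
\E\big[(1\wedge w_1g)\I_{\mathcal U}\big]\ge\E\big[mu\,\I_{\mathcal U}\I\{w_1\ge1\}\big]=\E\Big[u\,\I_{\mathcal U}\sum_{i=1}^m\I\{w_i\ge1\}\Big]\ge\E[u\,\I_{\mathcal U}].
\]
Adding the two parts proves \eqref{eq:cw}.\hfill\IEEEQED

\end{document}
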